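# Retraining Overcomes Gaming of Any Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are scored by a model adapt their features to it, and institutions answer by retraining. The classical guarantee for this loop requires the adaptation to be weak, and it places the limit only near the best model. We show that both limitations can be removed when individuals best respond and the model class is flexible.

We study retraining with a damped update and a smoothing step. For a nonparametric family of unknown manipulation costs that includes the standard quadratic one, it converges at a linear rate, in every dimension and however cheap manipulation is. As the smoothing vanishes, its limit becomes the greatest model that overrates nobody. If expected outcomes are quasiconvex in the individual's type, as in a logistic model, this model is both performatively stable and performatively optimal, and no accuracy is lost to gaming. At the population level, $O(d^2\delta^{-3}\log(1/\delta))$ deployments score every individual within $\delta$ of the truth. We also treat finite samples and heterogeneous costs. The proofs rest on a maximum principle, which takes the place of the usual sensitivity assumption.

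## 1 Introduction

A score that matters will be gamed. Take a lender that learns to predict repayment from an applicant's credit lines and balances. Once the model is in use, applicants rearrange their accounts to raise their scores, while their chance of repaying stays the same. The lender refits the model on the new data, the applicants adjust again, and the cycle repeats.

Perdomo, Zrnic, Mendler-Dünner and Hardt [24] gave the first general conditions under which this cycle settles. Suppose the loss is $\gamma$-strongly convex and $\beta$-smooth, and the data move by at most $\varepsilon$ in Wasserstein distance per unit change of the parameters. Then retraining converges when $\varepsilon<\gamma/\beta$. For Lipschitz losses, the limit lies within $O(\varepsilon/\gamma)$ of the best parameters. In their credit scoring study, $\varepsilon$ measures how cheap it is to change a feature. The guarantee therefore expires just when gaming becomes serious.

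For general distribution maps the threshold is unavoidable, and finding a stable model beyond it is PPAD-hard [1]. But applicants are not an arbitrary distribution map, because they optimize. Can retraining exploit this without knowing what they optimize? Does it converge when gaming is strong? If so, how much accuracy is lost?

### 1.1 Our contributions

We let the institution fit an arbitrary function of the reported features. Write $G(f)$ for the risk minimizer on the data induced by a deployed model $f$. We study the update

$$f_{t+1}=K*\big((1-\alpha)f_t+\alpha\,G(f_t)\big),$$

where $K$ is a narrow smoothing kernel. We call it *smoothed retraining*. It deploys one deterministic model per round, sees only manipulated features, and never estimates a cost function.

The starting point is that a best response equates marginal cost with the slope of the model. Who reports a point $x$ is therefore determined by $\nabla f(x)$. Where the gap between two models is largest, their slopes agree, so they attract the same people and receive the same correction. The feedback vanishes exactly where it could increase the gap.

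**Theorem 1.1 (Informal).** *Suppose that individuals' costs differ by linear terms and that outcomes depend smoothly on their types. Then smoothed retraining converges at a linear rate, at every strength of gaming. Retraining can fail if the damping, the smoothing, or the flexibility of the model class is removed.*

We then identify the limit.

**Theorem 1.2 (Informal).** *After $O(d^2\delta^{-3}\log(1/\delta))$ deployments, the model is uniformly within $\delta$ of the greatest model that overrates nobody. If expected outcomes are quasiconvex in the type, every individual's score after gaming is within $\delta$ of her expected outcome.*

In the quasiconvex case with quadratic costs, retraining thus attains the Bayes risk of the *unmanipulated* data. Our last result lets every individual have a cost function of her own.

**Theorem 1.3 (Informal).** *If some regular model predicts accurately after gaming, then smoothed retraining finds an accurate model.*

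### 1.2 Related work

**Convergence of retraining.** The contraction argument of [24] extends to stochastic updates [20] and to prediction space [22], in both cases under a bound on sensitivity. Farina and Perdomo [9, 10] remove that bound by randomizing over models. Their mixtures are stable but need not be accurate, and they ask in [10] for natural conditions under which stability and optimality coincide. Corollary 4.2 gives conditions under which retraining reaches a model with both properties. Closest in spirit is Hardt [13], who analyzes retraining in function space under strong feedback, chiefly for bounded affine retraining maps. Our map is nonlinear, and it is unbounded because it differentiates the model.

**Strategic classification.** We use the best-response model of Hardt et al. [14]. Methods that target the optimum typically use convexity of the strategic risk, a fitted model of the response, or exploration of the parameter space [7, 17, 21]. Retraining a threshold classifier can oscillate [16]. For linear regression with a common quadratic cost, gaming can be undone by shifting the intercept [15]. Our results are a nonlinear counterpart of that fact. Hidden differences in gaming ability destroy information [11], which is why Section 5 allows a residual error.

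**Signaling.** Spence [27] already described employers who revise their beliefs as applicants adapt. Our limit plays the role of Riley's least-cost separating outcome [26]. Separation by inflated reports appears in [18], multidimensional separating equilibria in [8, 25], and pooling around a best type in [4]. Nöldeke and Samuelson [23] study a perturbed version of Spence's dynamic in a finite model. What is new here is global convergence, with rates, for a continuum of multidimensional types.

**Monotone schemes.** Our techniques come from the theory of Hamilton–Jacobi equations: adding viscosity to make a scheme monotone, propagating semiconcavity, and doubling variables [3, 6]. The contraction is of Blackwell's kind [5]. One step borrows the discounting trick that repairs approximate incentive constraints in mechanism design [19]. All proofs below are self-contained.

## 2 Framework and main definitions

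A model is a function $f:\mathbb R^d\to\mathbb R$, and individuals prefer high scores. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the supremum norm. For a unit vector $e$, the directional derivatives of $f$ are $f_e$ and $f_{ee}$.

### 2.1 Strategic populations

An individual has a type $\tau$, a cost function $c_\tau$, and an outcome $Y$ that manipulation does not affect. Let $\eta(\tau)=\mathbb E[Y\mid\tau]$. When $f$ is deployed, her report and her score are

$$X_f(\tau)\in\arg\max_x\ f(x)-c_\tau(x),\qquad S_f(\tau)=f(X_f(\tau)).$$

The institution observes the law $\mathcal D(f)$ of $(X_f(\tau),Y)$. We use the squared loss, so risk minimization returns

$$G(f)(x)=\mathbb E_{\mathcal D(f)}[Y\mid X=x].$$

### 2.2 Optimality, stability and soundness

**Definition 2.1 (optimality and stability [24]).** Let $\mathrm{DPR}(f,f')=\mathbb E_{\mathcal D(f)}(Y-f'(X))^2$ and $\mathrm{PR}(f)=\mathrm{DPR}(f,f)$. A model $f$ is *performatively optimal* if it minimizes $\mathrm{PR}$. It is *performatively stable* if it minimizes $\mathrm{DPR}(f,\cdot)$.

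Let $\mathrm{PR}^*=\mathbb E(Y-\eta(\tau))^2$ be the Bayes risk of an institution that observes types. Reports are functions of types, so

$$\mathrm{DPR}(f,f')=\mathrm{PR}^*+\mathbb E\big(\eta(\tau)-f'(X_f(\tau))\big)^2.\tag{1}$$

A model with $|S_f-\eta|\le\delta$ is therefore both optimal and stable up to $\delta^2$.

**Definition 2.2 (soundness).** For outcomes in $[0,1]$, a model $f:\mathbb R^d\to[0,1]$ is *sound* if every type $\tau$ has a best response $x$ with $f(x)\le\eta(\tau)$. We write $f_{\mathrm R}$ for the pointwise supremum of all sound models.

**Example 2.3 (one inflated feature).** Let $d=1$, $c_\tau(x)=(x-\tau)^2/(2\varepsilon)$ and $\eta(\tau)=\tau$. If $\sup\varepsilon f''<1$, the point $x$ is reported by the type $x-\varepsilon f'(x)$. Hence $G(f)(x)=x-\varepsilon f'(x)$. The model $f^*(x)=x-\varepsilon$ scores everyone correctly, and

$$G(f)-f^*=-\varepsilon\,(f-f^*)'.$$

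Retraining differentiates the error. It is not a contraction in $\|\cdot\|_\infty$ for any $\varepsilon>0$.

## 3 When retraining converges under strong gaming

### 3.1 Assumptions

- **(A1) Costs.** Types have a continuous positive density on $\mathbb R^d$. For some $\varepsilon>0$, and up to a constant,
$$c_\tau(x)=\frac{\psi(x)-\langle\tau,x\rangle}{\varepsilon}.$$
Here $\psi\in C^4$ has bounded third and fourth derivatives, and $I\preceq\nabla^2\psi\preceq\beta I$. Let $M$ bound $\|\nabla^2\psi_{ee}\|$ over all unit vectors $e$.

- **(A2) Outcomes.** The function $\eta$ is $C^2$, with $|\nabla\eta|\le L$ and $\|\nabla^2\eta\|\le C$, where $L>0$.

The cost $|x-x_0|^2/(2\varepsilon)$ used in [24] is the case $\psi=|x|^2/2$, in which the type is the true feature vector $x_0$. Assumption (A1) also covers the Bregman divergence of any such $\psi$, with or without a hidden linear price for each individual. Features that cannot be manipulated can be handled by conditioning on them. We place no upper bound on $\varepsilon$.

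### 3.2 Smoothed retraining

Let $K$ be the probability density proportional to $e^{-|z|/h}$. It has mean zero and second moment $\sigma^2=d(d+1)h^2$.

**Definition 3.1 (smoothed retraining).** Given $g_0$, a bandwidth $h$ and a step size $\alpha$, repeat for $t\ge0$:

$$\text{deploy } f_t=K*g_t,\qquad\text{set } g_{t+1}=(1-\alpha)f_t+\alpha\,G(f_t).$$

The ratio $\nu=\sigma^2/\alpha$ measures the amount of smoothing. We choose the parameters so that

$$\Gamma\ge(1+\varepsilon L)(1+2\varepsilon\beta C),\qquad \alpha=\frac h\Gamma,\qquad \nu=d(d+1)\Gamma h\le\frac1{1+6M}.\tag{2}$$

The institution thus needs only an upper bound $\Gamma$ and a small enough bandwidth.

Set $m=1/(4\sqrt{1+\varepsilon C})$. We call $g$ *admissible* if it is $C^2$ with bounded Hessian, $g-\eta\circ\nabla\psi$ is bounded, and

$$|\nabla g|\le\beta L,\qquad \nabla^2(\psi-\varepsilon g)\succeq mI.$$

When outcomes are bounded, $g_0=0$ is admissible.

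**Theorem 3.2.** *Assume (A1), (A2) and (2), and let $g_0$ be admissible.*

*(a) Every $g_t$ is admissible. Under $f_t$, each type has a unique best response, each point is reported by exactly one type, and*
$$G(f_t)(x)=\eta\big(\nabla\psi(x)-\varepsilon\nabla f_t(x)\big).$$

*(b) Any two runs with admissible starting points satisfy $\|g_{t+1}-g'_{t+1}\|_\infty\le(1-\alpha)\|g_t-g'_t\|_\infty$.*

*(c) The models converge to a fixed point $f_\infty$ of smoothed retraining that does not depend on $g_0$, and*
$$\|f_t-f_\infty\|_\infty\le(1-\alpha)^t\,\|g_1-g_0\|_\infty/\alpha.$$

*Proof sketch.* The kernel satisfies $|\nabla K|\le K/h$. So if raising $g$ raises the deployed score at $x$ by $a$, it changes the slope there by at most $a/h$. The change of slope brings a different type to $x$ and can lower $G(f)(x)$ by $\varepsilon La/h$. After damping, the net change is at least $(1-\alpha-\alpha\varepsilon L/h)a\ge0$. The update is therefore monotone. It also multiplies constant shifts by $1-\alpha$, so it is a contraction.

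This argument needs every point to be reported, which holds while $\psi-\varepsilon f_t$ is strongly convex. We show that the update preserves this property. The full proof is in Appendix B.1. ∎

Each ingredient is needed, even in the simplest instances.

**Proposition 3.3.** *Let $d=1$ and $\psi=x^2/2$. In each of the following cases there is a population with affine $\eta$ in which some model $f^*$ scores everyone correctly, yet retraining fails.*

*(a) Without smoothing, for every $\varepsilon>0$ and $\alpha\in(0,1]$, the iterates fail to converge from admissible starting points arbitrarily close to $f^*$.*

*(b) Without damping, that is, with $\alpha=1$, the same holds for every $h\le\varepsilon/2$.*

*(c) For every $\varepsilon>2$ there is a one-parameter linear class containing $f^*$ with the following property. If $G$ minimizes risk over that class, then for every $\alpha$ and $h$ only countably many starting points lead to $f^*$.*

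*Proof of (a) and (b).* Take Example 2.3 with the bound $L=2$. Models of the form $f^*+\mathrm{Re}(ze^{ikx})$ are admissible when $|z|$ is small. One round multiplies $z$ by

$$\frac{1-\alpha-i\alpha\varepsilon k}{1+h^2k^2}.$$

For (a), set $h=0$ and $k=\sqrt{2\alpha-\alpha^2}/(\alpha\varepsilon)$. For (b), let $k>0$ solve $\varepsilon k=1+h^2k^2$. In both cases the multiplier has modulus one and is not real, so the iterates rotate forever. ∎

Part (c) is proved in Appendix B.2.

### 3.3 Finite-sample analysis

In *empirical smoothed retraining*, each round draws $n$ fresh samples from $\mathcal D(\hat f_t)$. It replaces $G(\hat f_t)$ by the average outcome in each cube of a grid of side $w$, with value zero on empty cubes. Let $\pi(P)$ be the minimum of the type density on the ball of radius $P$ around $\nabla\psi(0)$.

**Theorem 3.4.** *Assume (A1), (A2) and (2), with $Y\in[0,1]$ and $\hat g_0=g_0=0$. Fix $T,R\ge1$ and $\delta,p\in(0,1)$. There are $w$ and $P$, with $1/w$ and $P$ polynomial in $T,R,1/\delta,1/h,d,\Gamma,\varepsilon,\beta,L$, for which the following holds. If $n\ge P^d\log(2/p)/\pi(P)$, then with probability at least $1-p$, every type $\tau$ that reports a point $|x|\le R$ under $\hat f_T$ satisfies*

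$$\Big|\big(\hat f_T(x)-\eta(\tau)\big)-\big(f_T(x)-G(f_T)(x)\big)\Big|\le\delta.$$

The empirical run thus makes nearly the same errors as the population run, after the same number of deployments. The sample size is exponential in $d$, and $1/\pi(P)$ is very large for light-tailed types. We do not claim that this rate is sharp.

## 4 Relating the limit to performative optimality and stability

Convergence does not by itself make the limit accurate or stable. In this section outcomes lie in $[0,1]$ and $g_0=0$. Define

$$\delta_t=(1-\alpha)^t+A\,\nu^{1/3},\qquad A=1+\beta/\varepsilon+7\beta L(1+\varepsilon L)^{1/3}.$$

Recall that a function is *quasiconvex* if its sublevel sets are convex.

**Theorem 4.1.** *Assume (A1), (A2) and (2). For every $t$ and every type $\tau$:*

*(a) $S_{f_t}(\tau)\le\eta(\tau)+\delta_t$.*

*(b) $S_{f_t}(\tau)\ge q(\tau)-\delta_t$ for every quasiconvex function $q\le\eta$.*

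*(c) $\|f_t-f_{\mathrm R}\|_\infty\le\delta_t$.*

*Proof sketch.* Near the fixed point, the error $G(f)-f$ is about $(g-K*g)/\alpha$. The curvature of $g$ is bounded above, which gives (a). It is not uniformly bounded below, because the model may form a ridge onto which many types crowd. However, every small ball contains a point where the error is small, and the types on a ridge lie nearly in the convex hull of the types at such points. This gives (b). For (c), we look at the point where $f_t$ falls furthest below a sound model and ask what the individual there would do under that model. ∎

**Corollary 4.2.** *Assume (A1) and (A2).*

*(a) The model $f_{\mathrm R}$ is itself sound. Among sound models, it maximizes every individual's utility.*

*(b) If $\eta$ is quasiconvex, then $S_{f_{\mathrm R}}=\eta$. Hence $f_{\mathrm R}$ is performatively stable and performatively optimal, with $\mathrm{PR}(f_{\mathrm R})=\mathrm{PR}^*$.*

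*(c) If $\eta$ is quasiconvex and $\delta\in(0,1)$, then for a suitable bandwidth there is $t_0=O(d^2\delta^{-3}\log(2/\delta))$ such that*
$$\|S_{f_t}-\eta\|_\infty\le\delta\quad\text{and}\quad\mathrm{PR}(f_t)\le\mathrm{PR}^*+\delta^2\qquad\text{for all }t\ge t_0.$$
*The hidden constant is polynomial in $\Gamma$, $A$ and $M$.*

Quasiconvexity holds for logistic and probit models, and for any increasing function of a convex index. Some condition of this kind is unavoidable. In one dimension it is exactly the right one, whatever algorithm the institution uses.

**Proposition 4.3.** *Assume (A1) and (A2) with $d=1$ and $\psi=x^2/2$. If $\eta$ is not quasiconvex, then $\inf_f\mathrm{PR}(f)>\mathrm{PR}^*$ for all sufficiently large $\varepsilon$.*

## 5 The case of heterogeneous costs

We now drop (A1) and (A2). Types range over an arbitrary set, each $c_\tau$ is differentiable, and outcomes lie in $[0,1]$. We assume instead that the prediction problem has a good solution.

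**Definition 5.1 (benchmark).** A $C^2$ model $f^\circ:\mathbb R^d\to[0,1]$ with $|\nabla f^\circ|\le L$ and $\|\nabla^2f^\circ\|\le C$ is a *$(\mu,\xi)$-benchmark* if:

1. $c_\tau-f^\circ$ is $\mu$-strongly convex for every type;
2. every point is some type's best response to $f^\circ$;
3. $|S_{f^\circ}(\tau)-\eta(\tau)|\le\xi$ for every type.

The iterates may now leave some regions unreported. Every value minimizes the risk there, so we must say how $G$ breaks ties.

At a reported point $x$, we take any version of the conditional mean that lies between the infimum and supremum of $\eta$ over the types reporting $x$. At an unreported point, with $r=\alpha^{1/3}$, we set

$$G(f)(x)=\inf\big\{G(f)(x'):\ x'\text{ is reported},\ |x'-x|\le r,\ f(x')\le f(x)+r\big\},$$

where the infimum of the empty set is $1$. The fit is thus cautious next to the data and optimistic far from it. We assume that these choices are measurable.

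**Theorem 5.2.** *Suppose that a $(\mu,\xi)$-benchmark $f^\circ$ exists. Run smoothed retraining from $g_0=0$ with $\alpha=h/\Gamma$, where $\Gamma\ge2L/\mu$. There are $B,h_0>0$, depending only on $d,\Gamma,L,C,\mu$, such that for all $h\le h_0$ and all $t$,*

$$\|f_t-f^\circ\|_\infty\le\Delta_t:=\xi+(1-\alpha)^t+Bh^{1/6},$$

$$\|S_{f_t}-\eta\|_\infty\le\xi+\Delta_t+2L\sqrt{\Delta_t/\mu}.$$

When $\xi=0$, equation (1) shows that $\mathrm{PR}(f_t)$ approaches $\mathrm{PR}^*$ as $t\to\infty$ and then $h\to0$. The procedure knows neither the benchmark nor any individual's cost.

## 6 Discussion and future work

For the populations studied here, the strength of gaming determines how cautiously an institution should retrain. It does not determine whether retraining converges. In the quasiconvex case it does not affect the final accuracy either.

Perdomo et al. [24] suggested that their framework might shed light on off-policy reinforcement learning. Our analysis points to an analogy in the other direction. Smoothed retraining is a monotone discounted update, like value iteration. Value iteration is stable under local averaging [12] and can diverge under linear function approximation [2], which is the pattern of Theorem 3.2 and Proposition 3.3(c).

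Three questions remain. When $\eta$ is not quasiconvex, $f_{\mathrm R}$ may underrate the individuals who pool on its ridges, and we do not know whether a similar procedure reaches a stable model. Large hidden differences in the curvature of costs make $G(f)$ depend on $\nabla^2f$, which calls for a second-order maximum principle. Finally, it would be valuable to find structured model classes that keep the update monotone and need only polynomially many samples.

## A Auxiliary lemmas

We use two standard bounds. If $v$ is $J$-Lipschitz, then $|K*v-v|\le J\sigma$. If $\nabla^2v\preceq JI$, then $K*v-v\le J\sigma^2/2$. We also record that (2) implies $h\le1/2$ and

$$\alpha\Big(1+\frac{\varepsilon L}h\Big)(1+2\varepsilon\beta C)\le1,\qquad(1+\varepsilon L)\sigma\le\nu\le1,\qquad M\nu\le\frac16,\qquad M\sigma^2\le\frac\alpha6\le m.\tag{3}$$

**Lemma A.1.** *Let $v$ be measurable with at most polynomial growth.*

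*(a) $K*v$ is $C^1$, and $|\nabla(K*v)|\le(K*|v|)/h$.*

*(b) If $0\le v\le b$, then $\nabla(K*v)$ is $(b/h^2)$-Lipschitz.*

*(c) $\|\nabla^2K(z)\|\le K(z)/h^2$ whenever $|z|\ge h$.*

*Proof.* The kernel is Lipschitz. For $z\ne0$ and $\hat z=z/|z|$,

$$\nabla K=-\frac{K\hat z}h,\qquad\nabla^2K=K\Big(\frac{\hat z\hat z^\top}{h^2}-\frac{I-\hat z\hat z^\top}{h|z|}\Big).$$

These formulas give (a) and (c).

For (b), the two numbers $|z\pm y|-|z|$ have a nonnegative sum and absolute values at most $|y|$. Hence $K(z+y)+K(z-y)\le2\cosh(|y|/h)K(z)$. Integrate this against $v$ and against $b-v$. The second differences of $K*v$ are then at most $2b(\cosh(|y|/h)-1)$ in absolute value. Letting $y\to0$ bounds the distributional Hessian by $b/h^2$. ∎

Define the operator

$$\mathcal Tg=(1-\alpha)\,K*g+\alpha\,\eta\big(\nabla\psi-\varepsilon\nabla(K*g)\big).$$

**Lemma A.2.** *Assume (2). If $|b|\le\varepsilon L$, the kernel $k_b=(1-\alpha)K+\alpha\langle b,\nabla K\rangle$ satisfies $0\le k_b\le2K$ and $\int k_b=1-\alpha$. For all measurable $g,g'$ of polynomial growth and every $x$, there is such a vector $b$ with*

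$$\mathcal Tg(x)-\mathcal Tg'(x)=\big(k_b*(g-g')\big)(x).$$

*In particular, $\|\mathcal Tg-\mathcal Tg'\|_\infty\le(1-\alpha)\|g-g'\|_\infty$.*

*Proof.* We have $\int\nabla K=0$, and (3) gives $\alpha|\langle b,\nabla K\rangle|\le(\alpha\varepsilon L/h)K\le(1-\alpha)K$. The identity is the mean value theorem for $\eta$, with $b=-\varepsilon\nabla\eta$ evaluated at an intermediate point. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.2

Let $g$ be admissible and put

$$f=K*g,\qquad u=\psi-\varepsilon f,\qquad v=\psi-\varepsilon g,\qquad\chi=\psi-K*\psi.$$

Then $u=K*v+\chi$. By Lemma A.1(a), $f$ is $C^3$ with bounded third derivatives.

**Best responses.** For every unit vector $e$, we have $|\chi_{ee}|\le M\sigma^2/2\le m/2$ and $|\nabla\chi_{ee}|\le M\sigma$. Let $N=K*(\nabla^2v-mI)\succeq0$. Then

$$U:=\nabla^2u=mI+N+\nabla^2\chi\succeq\tfrac m2I.\tag{4}$$

So $\nabla u$ is a diffeomorphism of $\mathbb R^d$. Type $\tau$ minimizes $u(x)-\langle\tau,x\rangle$, and therefore reports the unique $x$ with $\nabla u(x)=\tau$. Reports have a positive density and determine types. Thus $G(f)=\eta\circ\nabla u$, taking the continuous version, and the next iterate is $\mathcal Tg$.

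We now show that $\mathcal Tg$ is admissible. It is $C^2$ with bounded Hessian. The difference $\mathcal Tg-\eta\circ\nabla\psi$ is bounded, because $f-g$ and $\nabla f$ are.

**Gradient bound.** Fix $x$ and let $b=-\varepsilon\nabla\eta(\nabla u(x))$. By Lemma A.2,

$$|(\mathcal Tg)_e(x)|=\big|(k_b*g_e)(x)+\alpha\langle\nabla\eta,\nabla^2\psi\,e\rangle\big|\le(1-\alpha)\beta L+\alpha\beta L=\beta L.$$

**Curvature bound.** Let $v^+=\psi-\varepsilon\mathcal Tg=(1-\alpha)u+\alpha\psi-\alpha\varepsilon\,\eta(\nabla u)$. Differentiating twice,

$$v^+_{ee}=(1-\alpha)u_{ee}+\alpha\psi_{ee}-\alpha\varepsilon\langle\nabla\eta,\nabla u_{ee}\rangle-\alpha\varepsilon\langle Ue,\nabla^2\eta\,Ue\rangle.$$

Put $a=e^\top Ne=K*(v_{ee}-m)\ge0$. Then $u_{ee}=m+a+\chi_{ee}$, and Lemma A.1(a) gives $|\nabla u_{ee}|\le a/h+M\sigma$.

The same lemma gives $\|\nabla^2f\|\le\beta L/h$, so $\|N\|\le\beta(1+\varepsilon L/h)$. Since $N\succeq0$, we have $|Ne|^2\le\|N\|a$. By (4),

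$$|Ue|^2\le2\beta(1+\varepsilon L/h)\,a+\tfrac92m^2.$$

Substituting these bounds and $\psi_{ee}\ge1$,

$$v^+_{ee}\ge m+a\Big[1-\alpha\Big(1+\frac{\varepsilon L}h\Big)(1+2\varepsilon\beta C)\Big]+\alpha\Big[1-m-\tfrac92\varepsilon Cm^2-\tfrac12M\nu-\varepsilon LM\sigma\Big].$$

By (3), the first bracket is nonnegative and the second is at least $1-\frac14-\frac9{32}-\frac1{12}-\frac16>0$. So $\mathcal Tg$ is admissible, and (a) follows by induction.

**Convergence.** Part (b) is now Lemma A.2. The increments $\|g_{t+1}-g_t\|_\infty$ are finite and shrink by the factor $1-\alpha$. Hence $g_t$ converges uniformly, at the stated rate, to some $g_\infty=\mathcal Tg_\infty$. Convolution with $K$ does not increase distances, so $f_t$ converges to $f_\infty=K*g_\infty$ at the same rate. Any two admissible functions are a bounded distance apart, so the limit does not depend on $g_0$.

Finally, $\psi-\varepsilon f_\infty$ is $C^1$ and $(m/2)$-strongly convex. The formula for $G$ therefore holds at $f_\infty$, which makes it a fixed point. ∎

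### B.2 Proof of Proposition 3.3(c)

Let $\tau\sim\mathcal N(-1-\varepsilon,1)$, $Y=\tau+\varepsilon$ and $f_\theta(x)=\theta x$. Smoothing does not change these models. The report is $X=\tau+\varepsilon\theta$, so $\theta=1$ has zero loss. With $z=\varepsilon(\theta-1)$ we have $X\sim\mathcal N(z-1,1)$ and $Y=X-z$. Hence

$$G(\theta)=\frac{\mathbb E[XY]}{\mathbb E[X^2]}=1+\frac{z(1-z)}{1+(1-z)^2}.$$

The map $(1-\alpha)\theta+\alpha G(\theta)$ has derivative $1+\alpha(\varepsilon/2-1)>1$ at $\theta=1$. An orbit can converge to this repelling point only by landing on it. The map is a nonconstant rational function, so only countably many orbits do. ∎

### B.3 Proof of Theorem 3.4

Choose

$$\zeta=\min\Big\{\frac{\alpha\delta}2,\frac{mh^2}{12\varepsilon}\Big\},\qquad\lambda=\frac{2\sigma}{\sqrt{\alpha\zeta}},\qquad w=\frac1{\sqrt d}\min\Big\{1,\frac\zeta{4L(\beta+\varepsilon/h^2)}\Big\}.$$

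Then $\lambda\ge h$, and by Chebyshev's inequality $K$ has mass at most $\alpha\zeta/4$ outside radius $\lambda$. Let $B_t$ be the ball around the origin of radius

$$R_t=R+\lambda+(T-t)(\lambda+2\varepsilon/h+2).$$

We show by induction that $|\hat g_t-g_t|\le\zeta$ on $B_t$. This is trivial for $t=0$. Assume it at time $t$ and let $\hat u=\psi-\varepsilon\hat f_t$. All iterates take values in $[0,1]$. By Lemma A.1, $|\nabla\hat f_t|\le1/h$ and $\nabla\hat u$ is $(\beta+\varepsilon/h^2)$-Lipschitz.

**Local convexity.** Split $\hat g_t-g_t$ into its parts inside and outside $B_t$. Apply Lemma A.1(b) to the first part plus $\zeta$, and Lemma A.1(c) to the second. On the open ball of radius $R_t-\lambda$, the gradient of $\hat f_t-f_t$ is then $(3\zeta/h^2)$-Lipschitz. By (4) and the choice of $\zeta$, the function $\hat u$ is $(m/4)$-strongly convex on that ball.

**Every cube is populated.** Let $Q$ be a cube that meets $B_{t+1}$, let $x\in Q$, and set $\tau=\nabla\hat u(x)$. Any best response $x'$ of $\tau$ satisfies $\nabla\hat u(x')=\tau$. Hence

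$$|x'-x|\le|\nabla\psi(x')-\nabla\psi(x)|\le2\varepsilon/h.$$

Both points lie in the ball where $\hat u$ is strongly convex, so $x'=x$.

All types in $\nabla\hat u(Q)$ therefore report in $Q$. The inverse of $\nabla\hat u$ is $(4/m)$-Lipschitz on this set, so its volume is at least $(mw/4)^d$. If $P\ge\beta R_0+\varepsilon/h$, the cube has probability at least $\pi(P)(mw/4)^d$.

**Estimation.** A type reporting $x'\in Q$ has expected outcome $\eta(\nabla\hat u(x'))$, and this quantity varies by at most $\zeta/4$ over $Q$. There are at most $(4R_0/w)^d$ relevant cubes. Take $P$ to be a large enough polynomial. By the Chernoff and Hoeffding bounds, with probability $1-p/T$ every cube average is within $\zeta/4$ of its conditional mean. On this event $|\hat g_{t+1}-\mathcal T\hat g_t|\le\alpha\zeta/2$ on $B_{t+1}$. Lemma A.2 then gives, on $B_{t+1}$,

$$|\hat g_{t+1}-g_{t+1}|\le\frac{\alpha\zeta}2+(1-\alpha)\zeta+2\cdot\frac{\alpha\zeta}4=\zeta.$$

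This completes the induction.

For $|x|\le R$ we obtain $(K*|\hat g_T-g_T|)(x)\le2\zeta$. A type reporting $x$ equals $\nabla\psi(x)-\varepsilon\nabla\hat f_T(x)$. By Lemma A.1(a), the two errors in the statement differ by at most $2\zeta(1+\varepsilon L/h)\le2\zeta/\alpha\le\delta$. ∎

### B.4 Proof of Theorem 4.1

Write $g=g_t$, $f=f_t$, $u=\psi-\varepsilon f$, $J=\beta L$ and $\omega=(1-\alpha)^t$. Both $g$ and $f$ are $J$-Lipschitz. The type reporting $x$ is underrated by

$$\rho(x)=\eta(\nabla u(x))-f(x)=\frac{g_{t+1}(x)-f(x)}\alpha.$$

Since $\|g_1-g_0\|_\infty\le\alpha$, Theorem 3.2(b) gives $\|g_{t+1}-g\|_\infty\le\alpha\omega$. Therefore

$$\Big|\rho-\frac{g-f}\alpha\Big|\le\omega.\tag{5}$$

Given a point $y$ and $s>0$, let $x$ minimize $g(x)+\frac J{2s}|x-y|^2$. The first-order condition gives $|x-y|\le s$. Comparing $x$ with $x+z$ and averaging over $z\sim K$ gives $g(x)-f(x)\le J\sigma^2/(2s)$. By (5),

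$$|x-y|\le s,\qquad\rho(x)\le\omega+\frac{J\nu}{2s}.\tag{6}$$

**Proof of (a).** Admissibility gives $\nabla^2g\preceq(\beta/\varepsilon)I$, so $f-g\le\beta\sigma^2/(2\varepsilon)$. By (5), $\rho\ge-\omega-\beta\nu/(2\varepsilon)\ge-\delta_t$.

**Proof of (b).** Fix a type $\tau_0$ with report $x_0$. The convex set $\{q<q(\tau_0)\}$ does not contain $\tau_0$. So there is a unit vector $e$ such that $\eta(\tau)\ge q(\tau)\ge q(\tau_0)$ whenever $\langle e,\tau-\tau_0\rangle>0$. Since $\eta$ is $L$-Lipschitz, every $\tau$ satisfies

$$\eta(\tau)\ge q(\tau_0)-L\max\{0,\langle e,\tau_0-\tau\rangle\}.\tag{7}$$

Let $r=((1+\varepsilon L)\nu)^{1/3}$ and $s=r^2/(1+\varepsilon L)\le r$. Apply (6) with $y=x_0+re$, and let $\tau=\nabla u(x)$. Then $|x-x_0|\le2r$ and $|\tau-\tau_0|\le2\beta r+2\varepsilon J$. By convexity of $u$,

$$0\le\langle\tau-\tau_0,x-x_0\rangle\le r\langle e,\tau-\tau_0\rangle+s|\tau-\tau_0|.$$

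Hence $\langle e,\tau_0-\tau\rangle\le(2s/r)(\beta r+\varepsilon J)$. Combining this with (6) and (7),

$$f(x_0)\ge\eta(\tau)-\rho(x)-2Jr\ge q(\tau_0)-\omega-J\Big(2s+\frac{2\varepsilon Ls}r+\frac\nu{2s}+2r\Big).$$

The four terms in parentheses are at most $2r$, $2r$, $r/2$ and $2r$. So $f(x_0)\ge q(\tau_0)-\delta_t$.

**Proof of (c).** Consider the continuous model $\max\{f-\delta_t,0\}$. A best response to it either has score zero or is also the best response to $f$. By (a) this model is sound, so $f-\delta_t\le f_{\mathrm R}$.

For the other direction, let $f^\circ$ be any sound model. Put $\kappa=\nu^{1/3}$ and $s=\kappa^2$, so that $\sigma\le s\le\kappa\le1$. Define

$$\Psi(y)=\min_x\Big\{g(x)+\frac J{2s}|x-y|^2\Big\}-(1-\kappa)f^\circ(y).$$

This function is bounded below, and $\Psi\le g-(1-\kappa)f^\circ$. Fix $\iota>0$ and a point $y$ with $\Psi(y)\le\inf\Psi+\iota$. Let $x$ attain the inner minimum, let $\tau=\nabla u(x)$, and let $x^\circ$ be a best response of $\tau$ to $f^\circ$ with $f^\circ(x^\circ)\le\eta(\tau)$. Put $D=f^\circ(y)-f^\circ(x^\circ)$.

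We have three inequalities:

$$\begin{aligned}
g(x^\circ)-g(x)&\ge-(1-\kappa)D-\iota&&\text{(by the choice of }y),\\
c_\tau(x^\circ)-c_\tau(x)&\ge g(x^\circ)-g(x)-2J\sigma&&(x\text{ is a best response to }f),\\
c_\tau(y)-c_\tau(x^\circ)&\ge D&&(x^\circ\text{ is a best response to }f^\circ).
\end{aligned}$$

Since $\nabla c_\tau(x)=\nabla f(x)$ and $|y-x|\le s$, we also have $c_\tau(y)-c_\tau(x)\le Js+\beta s^2/(2\varepsilon)$. Adding the three inequalities and dividing by $\kappa$,

$$D\le\Big(3J+\frac\beta{2\varepsilon}\Big)\kappa+\frac\iota\kappa.$$

By (6), $f^\circ(x^\circ)\le f(x)+\rho(x)\le g(x)+\omega+\frac32J\kappa$. Because $f^\circ\ge0$,

$$\Psi(y)\ge g(x)-f^\circ(x^\circ)-D\ge-\omega-\Big(\frac92J+\frac\beta{2\varepsilon}\Big)\kappa-\frac\iota\kappa.$$

Letting $\iota\to0$ bounds $\inf\Psi$ from below. Since $f^\circ\le1$, at every point

$$f\ge g-J\kappa\ge f^\circ-(1+J)\kappa+\inf\Psi\ge f^\circ-\delta_t.$$

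Taking the supremum over $f^\circ$ finishes the proof. ∎

### B.5 Proof of Corollary 4.2

Choose bandwidths and times with $\delta_t\to0$. By Theorem 4.1(c), the corresponding models converge uniformly to $f_{\mathrm R}$. So $f_{\mathrm R}$ is Lipschitz, and by (4) the function $\psi-\varepsilon f_{\mathrm R}$ is $(m/2)$-strongly convex. Strong convexity implies that each type's report, and hence its score, converges as well.

Parts (a) and (b) of Theorem 4.1 now give $q\le S_{f_{\mathrm R}}\le\eta$ for every quasiconvex $q\le\eta$. Thus $f_{\mathrm R}$ is sound. It dominates every sound model pointwise, so it offers every type at least as much utility. This proves (a). Taking $q=\eta$ and using (1) proves (b).

For (c), choose $h$ so that $\nu=\min\{(\delta/2A)^3,\,1/(1+6M)\}$. Then $1/\alpha=d(d+1)\Gamma^2/\nu$, and $\delta_t\le\delta$ for all $t\ge\alpha^{-1}\log(2/\delta)$. ∎

### B.6 Proof of Proposition 4.3

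Since $\eta$ is not quasiconvex, there are $\tau_1<\tau_2<\tau_3$ and $\Delta>0$ with $\eta(\tau_2)>\max\{\eta(\tau_1),\eta(\tau_3)\}+\Delta$. Suppose that some model scores all three types within $\Delta/4$. The middle score then exceeds the other two by at least $\Delta/2$.

Adding the best-response inequalities of two types shows that the reports satisfy $x_1\le x_2\le x_3$. Type $\tau_1$ does not prefer $x_2$, so $(x_2-\tau_1)^2\ge(x_1-\tau_1)^2+\varepsilon\Delta$. Together with $x_2\ge x_1$, this forces $x_2\ge\tau_1+\sqrt{\varepsilon\Delta}$. By symmetry, $x_2\le\tau_3-\sqrt{\varepsilon\Delta}$. These bounds are incompatible once $4\varepsilon\Delta>(\tau_3-\tau_1)^2$.

By continuity of $\eta$, the argument applies to the triple shifted by any $z$ in a small interval. For each such $z$, one of the three types has squared error above $\Delta^2/16$. The type density is bounded below on compact sets. Integrating over $z$ and using (1) therefore bounds $\mathrm{PR}(f)-\mathrm{PR}^*$ below by a positive constant that does not depend on $f$. ∎

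### B.7 Proof of Theorem 5.2

Implied constants depend only on $d,\Gamma,L,C,\mu$. Take $h$ small enough that

$$\alpha\le\tfrac12,\qquad C\sigma^2\le\alpha,\qquad2\alpha+(1+L)\sqrt{6\alpha/\mu}\le r.$$

All iterates take values in $[0,1]$. Write $g=g_t$, $f=f_t$, $E=\|g-f^\circ\|_\infty$ and $D=K*(g-f^\circ)$. Let $a^\pm=E\mp D\ge0$. Each $a^\pm$ is the convolution of $K$ with a nonnegative function, so Lemma A.1(a) gives $|\nabla D|\le a^\pm/h$. Moreover,

$$|f-f^\circ-D|\le C\sigma^2/2,\qquad|\nabla(f-f^\circ-D)|\le C\sigma.$$

We claim that for every $x$ and both signs,

$$\pm\big(G(f)(x)-f^\circ(x)\big)\le\xi+\frac{a^\pm(x)}{2\alpha}+O(h^{1/6}).\tag{8}$$

Let $x^\circ_\tau$ denote the best response of $\tau$ to $f^\circ$.

**Case 1: $x$ is reported.** If $\tau$ reports $x$, then $\nabla c_\tau(x)=\nabla f(x)$. Strong convexity of $c_\tau-f^\circ$ gives

$$\mu|x-x^\circ_\tau|\le|\nabla(f-f^\circ)(x)|\le a^\pm(x)/h+C\sigma.$$

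Since $L/(\mu h)\le1/(2\alpha)$, we get $|\eta(\tau)-f^\circ(x)|\le\xi+a^\pm(x)/(2\alpha)+O(h)$. This holds for every type reporting $x$, and hence for $G(f)(x)$.

**Case 2: $x$ is not reported.** For either sign, (8) is trivial if $a^\pm(x)\ge2\alpha$, so assume otherwise. Whenever a type $\tau$ reports $x'$, it weakly prefers $x'$ to $x^\circ_\tau$ under $f$. By strong convexity,

$$\tfrac\mu2|x'-x^\circ_\tau|^2\le(f-f^\circ)(x')-(f-f^\circ)(x^\circ_\tau)\le D(x')-D(x^\circ_\tau)+C\sigma^2.\tag{9}$$

*Upper bound.* Choose $\tau$ with $x^\circ_\tau=x$, and let $x'$ be its report. The right side of (9) equals $a^+(x)-a^+(x')+C\sigma^2\le3\alpha$. Hence

$$|x'-x|\le\sqrt{6\alpha/\mu}\le r,\qquad a^+(x')\le a^+(x)+C\sigma^2.$$

Also $f(x')-f(x)\le a^+(x)+L|x'-x|\le r$. So $x'$ takes part in the infimum that defines $G(f)(x)$. Case 1 applied at $x'$ gives

$$G(f)(x)\le f^\circ(x)+\xi+\frac{a^+(x)}{2\alpha}+O(r).$$

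*Lower bound.* If the infimum is over the empty set, then $G(f)(x)=1\ge f^\circ(x)$. Otherwise, let $\tau$ report any point $x'$ that takes part in it. Then $a^-(x')\le a^-(x)+(1+L)r=O(r)$. Since $D\ge-E$, the right side of (9) is at most $a^-(x')+C\sigma^2=O(r)$. Thus $|x^\circ_\tau-x|=O(\sqrt r)$ and $\eta(\tau)\ge f^\circ(x)-\xi-O(\sqrt r)$. As $\sqrt r=O(h^{1/6})$, this proves (8).

**Conclusion.** By (8) and $\alpha\le1/2$,

$$\pm(g_{t+1}-f^\circ)\le(1-\alpha)(E-a^\pm)+\frac{C\sigma^2}2+\frac{a^\pm}2+\alpha\big(\xi+O(h^{1/6})\big)\le(1-\alpha)E+\alpha\big(\xi+O(h^{1/6})\big).$$

Iterate from $\|g_0-f^\circ\|_\infty\le1$ and use $\|f_t-f^\circ\|_\infty\le\|g_t-f^\circ\|_\infty+C\sigma^2/2$. This gives the first claim.

The first inequality in (9) then shows that every report lies within $2\sqrt{\Delta_t/\mu}$ of $x^\circ_\tau$. Since $f^\circ$ is $L$-Lipschitz, the second claim follows. ∎
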